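# How Much Synchronization Does Fully Distributed Optimization Need? Tight Bounds for a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous nodes each control one variable of a separable convex program with $m$ nonnegative linear equality constraints. They communicate in phases. Each phase merges one summary per node by an operation that, like the minimum, ignores order and duplication. For fixed $m$ and $r$, we show that an $\epsilon$-feasible, near-optimal solution can be found in $r$ phases with summaries of $\tilde O(\epsilon^{-\beta})$ bits, where $\beta=\max\{2,(m+3)/(2r)\}$. We also show that $\Omega(\epsilon^{-\beta})$ bits are necessary in networks of size polynomial in $1/\epsilon$. The upper bound does not involve curvature. It depends polylogarithmically on the objective tolerance and on known bounds for the network size and the Lagrange multipliers. Thus $\lceil (m+3)/4\rceil$ phases, and no fewer, make optimization as cheap as estimating one sum, up to logarithmic factors.

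**Key words.** convex optimization, gossip algorithms, duplicate-insensitive summaries, communication complexity

**AMS subject classifications.** 90C25, 68W15, 68Q17

## 1. Introduction.

A minimum is easy to compute in a network without infrastructure. Neighbors repeatedly keep the smaller of their values, and it does no harm if a message arrives late, twice, or along several paths. Minima of exponential random variables also give estimates of sums [14]. Mosk-Aoyama, Roughgarden, and Shah [13] used these estimates to solve separable convex programs by dual gradient ascent.

Their algorithm is less robust than its subroutine, because all nodes must finish one batch of minima before they start the next. We call such a batch a *phase*. The algorithm takes about $R^2$ phases of about $mR^2/\epsilon^2$ minima each, where $m$ is the number of constraints, $\epsilon$ is the feasibility tolerance, and $R$ measures the variation in curvature of the dual function. This raises a question: *how many phases does optimization need, and what does it cost to use fewer?*

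*Example 1 (a few shared resources).* Many users share $m$ resources. Each user consumes them in its own fixed proportions and has a convex cost for its level of activity. If there is one resource and the users are identical, an allocation amounts to counting the users, which takes one phase of about $\epsilon^{-2}$ minima. If the users differ, then the prices determine which users must be counted, and the counts determine the prices. It is not clear that any bounded number of phases resolves this circularity with small messages.

### 1.1. Related work.

Aggregation that ignores order and duplication was formalized by Nath et al. [15]. In this setting, the curvature dependence of [13] can be attacked with cutting planes and primal recovery [16], but the number of iterations then grows with $\log(1/\epsilon)$. Optimal first-order methods for coupled constraints are also known; see [18] and its references. They rely on weighted averaging between neighbors, and their iteration counts depend on condition numbers.

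A second line of work treats linear programs in low dimension $k$ whose constraints are distributed. Notarstefano and Bullo [17] solve them by repeatedly exchanging bases. Assadi, Karpov, and Zhang [2], improving on Chan and Chen [7], use $O(ks)$ passes and about $n^{1/s}$ space, and they show that $r$ passes require about $n^{1/(2r)}$ space. Çekirge, Gay, and Woodruff [4] obtain $\epsilon$-approximations in $O(ks)$ passes and about $\epsilon^{-3k/s}$ space. They also prove one-pass lower bounds of the form $\epsilon^{-\Omega(k)}$ for related problems. These results do not determine the exponent for a general given number of passes. They also concern a maximum of local functions, whereas our dual is a sum.

Li, Lin, and Woodruff [12] give optimal sketches for sums of hinge functions in fixed dimension. Their error is proportional to the total weight, which in our problem can be $n$ times the relevant scale.

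We borrow several tools. Ordering points by their distance from a net on a sphere comes from Dudley [9] and Bronshteyn and Ivanov [3]. Retaining several layers of extreme points is the idea behind robust kernels [1]. Our sampling subroutine is a Poisson version of Cohen's all-distances sketches [8]. The lower bound uses multiparty pointer jumping [5], the nesting of instances in [2, 7], and the connection between distinct counting and Hamming distance [6, 10, 11].

### 1.2. Our contribution.

For every fixed $m$ and every fixed number $r$ of phases, we determine the optimal summary size up to logarithmic factors. It is $\epsilon^{-\max\{2,(m+3)/(2r)\}}$. With five constraints, for example, one phase needs about $\epsilon^{-4}$ bits, two phases need about $\epsilon^{-2}$, and further phases do not improve the exponent.

The case $r=1$ requires no synchronization. Each node decodes whatever summary it currently holds, and the outputs are correct with high probability once the summaries have spread. For fixed $m$, this provides the asynchronous algorithm asked for in [13, section 7].

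With $r=\lceil (m+3)/4\rceil$, the running time under gossip is $\tilde O(\epsilon^{-2}/\Phi)$, where $\Phi$ is a known lower bound on the conductance. The bound in [13] is $R^4\epsilon^{-2}/\Phi$ up to logarithms, and $R$ is unbounded even for fixed $m$. Our objective error can also be made arbitrarily small at polylogarithmic cost. On the other hand, our constants grow at least exponentially with $m$, whereas the bound in [13] is polynomial in $m$.

The exponent has the following explanation. The dual function is a sum of hinges. We show that about $\gamma^{-(m-1)/2}+\epsilon^{-2}$ bits reduce the dual gap by a factor $\gamma$, whatever the shape of the level sets. The last phase must also count the nodes that might be used. In that phase the two terms multiply instead of adding. Balancing the phases gives $(m+3)/(2r)$.

The lower bound shows that this multiplication is unavoidable. If only the optimal value of a normalized instance is wanted, it disappears, and the optimal exponent is $\max\{2,(m-1)/(2r)\}$.

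### 1.3. Organization.

Section 2 gives the model, the main theorem, and two tools. Sections 3 and 4 describe and analyze an algorithm for a discretized problem. Section 5 reduces the original problem to that one. Section 6 proves the lower bound, and section 7 treats the optimal value.

## 2. Problem statement and main result.

We study the problem

$$\text{(P)}\qquad \text{minimize } f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=b,\ \ x\ge 0$$

under the assumptions of [13]. Each $f_i:\mathbf R_+\to\mathbf R$ is convex and twice continuously differentiable, with $f_i'(s)\to\infty$ as $s\to\infty$. The matrix $A\in\mathbf R_+^{m\times n}$ has rank $m$, the vector $b$ is positive, and some feasible point is positive. Let OPT be the optimal value. There is then a multiplier $\lambda^*$ satisfying

$$f(x)+(\lambda^*)^T(Ax-b)\ge \mathrm{OPT}\qquad\text{for all }x\ge0. \tag{1}$$

Node $i$ knows $f_i$, its column $a_i$ of $A$, the vector $b$, and common bounds $N\ge n$ and $\Lambda\ge\|\lambda^*\|$. Unmarked norms are Euclidean. An *$(\epsilon,\eta)$-solution* is a vector $x\ge0$ with

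$$\|Ax-b\|\le\epsilon\|b\|\qquad\text{and}\qquad f(x)\le \mathrm{OPT}+\eta .$$

A *phase of size $S$* uses a set of at most $2^S$ summaries and an associative, commutative, idempotent merge operation. Both may depend on the results of earlier phases. Each node computes a summary from its data, its random bits, and the earlier results. All nodes then learn the merge of all the summaries. After the last phase, node $i$ outputs $x_i$. All nodes run the same program, and local computation is not charged.

An iteration of [13], with its random variables rounded to finite precision, is a phase. The gossip protocol of [14] spreads every summary in $O(\log(N/p)/\Phi)$ steps with probability $1-p$. If a step is charged the length of its message, a phase therefore takes time $\tilde O(S/\Phi)$.

Constants may depend on $m$ and $r$. Put $U=2+\Lambda\|b\|/\eta$. The notation $\tilde O$ hides powers of $\log(NU/\epsilon)$. "With high probability" means with failure probability at most $(NU/\epsilon)^{-C}$, for any desired constant $C$.

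### 2.1. Main result.

**Theorem 1.** *Fix $m,r\ge1$, and let $\beta=\max\{2,(m+3)/(2r)\}$.*

(a) *For $0<\epsilon\le1/2$ and $\eta>0$, there is an algorithm with $r$ phases of size $\tilde O(\epsilon^{-\beta})$ that outputs an $(\epsilon,\eta)$-solution with high probability.*

(b) *Fix $\Lambda\ge3m^2$, and let $b=\mathbf 1/m$ and $N\ge\epsilon^{-m-5}$. Suppose that an algorithm outputs an $(\epsilon,\epsilon\Lambda)$-solution with probability at least $2/3$ on every instance. If it has $r$ phases of size $S$, then $S=\Omega(\epsilon^{-\beta})$ as $\epsilon\to0$. Whatever its number of phases, their total size is $\Omega(\epsilon^{-2})$.*

### 2.2. Preliminaries.

Write $d=(m-1)/2$ and $s_+=\max\{s,0\}$. We may assume that $\epsilon$ is below a suitable constant.

Until section 5 we work with a discretized problem. There is a known set $Z$ of $\epsilon^{-O(1)}$ *types*. Type $z$ has a column $a_z\ge0$ with $\|a_z\|_1=1$ and a cost $c_z\in[-1,1]$. We assume $\|b\|_1=1$. Node $i$ holds a mass vector $\mu^i\in\mathbf R_+^Z$, and $\mu=\sum_i\mu^i$ has total mass at most $N$. We write $\mu(\varphi)=\sum_z\mu_z\varphi_z$ for a function $\varphi$ on $Z$, and $\mu(H)$ for the mass of a set $H$.

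A *rule* $\chi\in[0,1]^Z$ specifies the fraction of each type that is used. Define

$$\Psi(\chi)=\mu(c\chi)+\|\mu(a\chi)-b\|_1,\qquad \Psi^*=\min\{\Psi(\chi):\mu(\chi)\le1\}.$$

For the dual, put $\ell_z(y)=a_z^Ty-c_z$ and

$$F(y)=\sum_z\mu_z\,\ell_z(y)_+-b^Ty,\qquad Y=[-1,1]^m-\mathbf R_+\mathbf 1,\qquad F^*=\min_YF .$$

We have $F(y)=\max_\chi\,[\,y^T(\mu(a\chi)-b)-\mu(c\chi)\,]$. The infimum of the bracket over $Y$ is $-\Psi(\chi)$ if $\mu(\chi)\le1$, and it is $-\infty$ otherwise. The minimax theorem therefore gives

$$F^*=-\Psi^*. \tag{2}$$

Let $Y_\delta=\{y\in Y:F(y)\le F^*+\delta\}$. Since $F(y)\ge-b^Ty$ and $F(-\mathbf 1)=1$, we have $|F^*|\le1$ and $Y_3\subseteq[-6,1]^m$. Call $z$ *active* at $y$ if $\ell_z(y)>0$. Because the columns sum to one,

$$F(y+s\mathbf 1)-F(y)\ge s\,\big(\mu\{z\text{ active at }y\}-1\big)\qquad(s\ge0). \tag{3}$$

All communication is done by the following subroutine, which is constructed in the appendix. For a total order $\pi$ on types, let $P_\pi(z)$ be the prefix that ends with $z$.

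**Lemma 2.** *Suppose that the nodes hold vectors in $\mathbf R_+^Z$ with sum $w$, where $w(Z)\le(N/\epsilon)^{O(1)}$. Let a family of orders $\pi$ be given, with positive integer budgets $K_\pi$ of total at most $\epsilon^{-O(1)}$. Put*

$$\rho_z=\max_\pi\frac{K_\pi}{1+w(P_\pi(z))}.$$

*One phase of size $\tilde O(\sum_\pi K_\pi)$ yields a number $\tilde w(P)$ for each prefix $P$ and a vector $\hat w\ge0$. With high probability,*

$$1+w(P)\le\tilde w(P)\le10(1+w(P))\quad\text{for all prefixes }P, \tag{4}$$

$$|\hat w(\varphi)-w(\varphi)|\le\Big(\sum_z\frac{w_z\varphi_z^2}{\rho_z}\Big)^{1/2}+\max_z\frac{|\varphi_z|}{\rho_z}. \tag{5}$$

*Here $\varphi$ ranges over any list of $\epsilon^{-O(1)}$ test functions determined by $w$ and $\tilde w$. The nodes need not know the list.*

We call this *sampling* $w$. A single order with budget $O(\epsilon^{-2})$ gives error at most $\epsilon(1+w(Z))$ whenever $|\varphi|\le1$. We call that case a *plain sample*. The other orders come from the construction of [3, 9].

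**Lemma 3.** *Let the points $\zeta_z$ lie in the unit ball of $\mathbf R^m$, and let $0<t\le1$. There is a family $\mathcal O_t$ of $O(t^{-d})$ orders such that, for every $z$ and every $\|u\|\le1$, some $\pi\in\mathcal O_t$ satisfies*

$$\zeta_{z'}^Tu\ge\zeta_z^Tu-t\qquad\text{for all }z'\in P_\pi(z).$$

*Proof.* Take a $\sqrt t$-net of size $O(t^{-d})$ on the sphere of radius 2. For each net point, order the types by increasing distance from it.

It suffices to treat $\|u\|=1$. The ray $\zeta_z+su$ meets the sphere at some $s\ge1$. A net point $p$ within $\sqrt t$ of the intersection satisfies $p-\zeta_z=s'u+v$, with $s'\ge0$, $v\perp u$, and $\|v\|^2\le t$. Every $z'$ in the corresponding prefix has

$$\zeta_{z'}^Tu\ge p^Tu-\|p-\zeta_z\|=\zeta_z^Tu-\frac{\|v\|^2}{\|p-\zeta_z\|+s'}\ge\zeta_z^Tu-t,$$

since $\|p-\zeta_z\|\ge1$. □

## 3. Algorithm description.

### 3.1. Frames.

The nodes maintain common coordinates that are adapted to a level set of $F$. Set $\tau=1/(72m^{3/2})$. For $\epsilon\le\delta\le3$, a *$\delta$-frame* is an invertible affine map $y(u)=y_0+Tu$ with three properties.

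- **(F1)** $y_0\in Y_\delta$.
- **(F2)** If $y(u)\in Y_\delta$, then $\|u\|\le1/3$.
- **(F3)** The set $Z_0$ of types that are active at some $y(u)$ with $\|u\|\le\tau$ has mass at most $12m$.

The algorithm starts with $y_0=-2\cdot\mathbf 1$ and $T=12\sqrt m\,I$. This is a 3-frame, because $F(y_0)=2$, $Y_3\subseteq[-6,1]^m$, and $Z_0$ is empty.

For $z\in Z_1=Z\setminus Z_0$, put $\omega_z=-\ell_z(y_0)/\tau$. The definition of $Z_0$ gives $\omega_z\ge\|T^Ta_z\|>0$. Hence

$$\ell_z(y(u))=\omega_z(\zeta_z^Tu-\tau),\qquad \zeta_z=T^Ta_z/\omega_z,\qquad\|\zeta_z\|\le1.$$

The families $\mathcal O_t$ are always built from these points. Define

$$w_z=\frac{\mu_z\omega_z}{\delta},\qquad G_w(u,s)=\sum_{z\in Z_1}w_z(\zeta_z^Tu-s)_+,\qquad F_0(y)=\sum_{z\in Z_0}\mu_z\ell_z(y)_+-b^Ty .$$

Each node knows its share of $w$, and $w(Z_1)=O(N/\epsilon)$. Moreover,

$$F(y(u))=F_0(y(u))+\delta\,G_w(u,\tau),\qquad F_0(y_0)=F(y_0). \tag{6}$$

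### 3.2. The phases.

The algorithm runs $r-1$ refinement phases and then one allocation phase. The samples within a phase are taken simultaneously. All nodes break ties in the same way.

**Refinement phase**, with parameter $\gamma\in[\epsilon,1]$.

1. Take a plain sample of $\mu$ on $Z_0$. Substitute it into $F_0$ to obtain $\hat F_0$.
2. Sample $w$ on $Z_1$, using $\mathcal O_t$ for all scales $t=\gamma,2\gamma,4\gamma,\ldots$ with $t\le1$. An order at scale $t$ has budget $64(t/\gamma)^2$.
3. On $D=\{y(u):\|u\|\le1\}\cap Y\cap[-6,1]^m$, form the convex function
$$\hat F(y(u))=\hat F_0(y(u))+\delta\,G_{\hat w}(u,\tau+4\gamma).$$
Let $\hat F^*$ be its minimum. Put
$$\sigma=\epsilon+\gamma\delta(1+8/\tau),\qquad\theta=\frac{\tau}{\tau+8\gamma},\qquad\Theta y=y_0+\theta(y-y_0).$$
4. If $6\sigma\ge\delta$, keep the frame and $\delta$. Otherwise let $Q=\{y\in D:\hat F(y)\le\hat F^*+3\sigma\}$. By John's theorem, choose $y_1$ and a centered ellipsoid $E$ with $y_1+E\subseteq\Theta Q\subseteq y_1+mE$. The new frame has center $y_1-\sigma\mathbf 1$, and its matrix maps the unit ball onto $72mE$. The new value of $\delta$ is $6\sigma$.

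**Allocation phase**, with parameter $\gamma\in[\tau\epsilon,\tau]$. Let $C_0=10(12m+2)$.

1. Extend each order in $\mathcal O_\gamma$ to $Z$ by placing $Z_0$ first. Sample $\mu$ with budget $\lceil4C_0^2/\epsilon^2\rceil$ for each order. Separately, take a plain sample of $\mu$ on $\{c=-1\}$.
2. Let $Z'$ consist of the types $z$ with $\tilde\mu(P_\pi(z)\setminus\{z\})\le C_0$ for some $\pi$. Let $\mathcal X$ be the convex hull of the indicators of the sets
$$\{z\in Z':g^T(a_z,c_z)>0\},\qquad g\in\mathbf R^{m+1}. \tag{7}$$
3. Choose $\chi\in\mathcal X$ to minimize $\hat\mu(c\chi)+\|\hat\mu(a\chi)-b\|_1$ subject to $\hat\mu(\chi)\le2$.
4. Throughout $Z$, reset $\chi_z$ to 1 where $c_z=-1$ and to 0 where $c_z=1$.

Summing the budgets shows that a refinement phase has size $\tilde O(\epsilon^{-2}+\gamma^{-d})$ and that the allocation phase has size $\tilde O(\epsilon^{-2}\gamma^{-d})$.

## 4. Convergence analysis.

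We assume throughout that (4) and (5) hold for the test functions named below. The first lemma shows that the sampling error can be absorbed by shifting the hinges slightly, however large their total weight is.

**Lemma 4.** *In a refinement phase, for all $\|u\|\le1$,*

$$G_w(u,\tau+8\gamma)-\gamma\le G_{\hat w}(u,\tau+4\gamma)\le G_w(u,\tau)+\gamma .$$

*Proof.* Fix $u$ and $s\ge0$, and write $h_z=\zeta_z^Tu$. We first prove

$$G_{\hat w}(u,s)\le G_w(u,s-2\gamma)+\gamma,\qquad G_w(u,s)\le G_{\hat w}(u,s-2\gamma)+\gamma. \tag{8}$$

This is trivial if no type has $h_z\ge s$. For each type that does, take the largest scale $t\le h_z-s+\gamma$. Since $h_z-s+\gamma\le2$, we have $t\ge(h_z-s+\gamma)/4$. Lemma 3 gives a prefix at this scale that ends with $z$ and lies in $\{h\ge s-\gamma\}$. Let $P^*$ be the heaviest of these prefixes, and put

$$H=\{h\ge s\}\cup P^*,\qquad \varphi=(h-s)_++\gamma\mathbf 1_H\le(h-s+2\gamma)_+ .$$

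Every $z\in H$ satisfies

$$\rho_z\ge\frac{4\varphi_z^2}{\gamma^2(1+w(H))}.$$

For $h_z\ge s$, this follows from the prefix chosen for $z$. For the remaining $z\in P^*$, we have $\varphi_z=\gamma$, and it follows from the order that defines $P^*$.

Since $\varphi\ge\gamma$ on $H$, the right side of (5) is at most $\gamma(1+w(H))$, both for $\varphi$ and for the smaller function $(h-s)_+$. As $w(\varphi)=G_w(u,s)+\gamma w(H)$, we obtain

$$G_{\hat w}(u,s)\le w(\varphi)+\gamma,\qquad \hat w(\varphi)\ge G_w(u,s)-\gamma .$$

These inequalities imply (8).

Apply (8) on a $\gamma$-net of the unit ball, with $s=\tau+3\gamma$ and $s=\tau+7\gamma$. Moving $u$ to the net changes each $h_z$ by at most $\gamma$, which gives the lemma. □

We next convert this shift into a reduction of the dual gap.

**Lemma 5.** *A refinement phase satisfies $|\hat F^*-F^*|\le\sigma$ and produces a $\min\{\delta,6\sigma\}$-frame.*

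*Proof.* Use the test functions $1$ and $\ell_z(y)_+$, for $y$ in a fine net of $[-6,1]^m$. By (F3), both $F_0$ and $\hat F_0$ are $O(1)$-Lipschitz. A sufficiently large constant in the budget of the plain sample therefore gives $|\hat F_0-F_0|\le\epsilon$ on $D$.

Let $y=y(u)\in D$. Note that $G_w(\theta u,\tau)=\theta G_w(u,\tau+8\gamma)$. By (6), convexity of $F_0$, and Lemma 4,

$$F(\Theta y)\le(1-\theta)(F^*+\delta)+\theta\big(\hat F(y)+\epsilon+\gamma\delta\big).$$

Since $\Theta y\in Y$ and $(1-\theta)/\theta=8\gamma/\tau$, this and the other half of Lemma 4 give

$$0\le F(\Theta y)-F^*\le\theta\big(\hat F(y)-F^*+\sigma\big),\qquad \hat F(y)\le F(y)+\sigma. \tag{9}$$

As $Y_\delta\subseteq D$, it follows that $|\hat F^*-F^*|\le\sigma$.

Now suppose $6\sigma<\delta$, which implies $\theta\ge1/2$. By (9), $Y_\sigma\subseteq Q$ and $\Theta Q\subseteq Y_{5\sigma}$. In particular $Q$ has nonempty interior, so $E$ is nondegenerate. We check the three properties.

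By (3), the new center $y_1-\sigma\mathbf 1$ lies in $Y_{6\sigma}$. This is (F1).

For a minimizer $y^*$, convexity gives $Y_{6\sigma}\subseteq y^*+6(Y_\sigma-y^*)$. Hence $Y_{6\sigma}-Y_{6\sigma}\subseteq6(Q-Q)\subseteq24mE$, which gives (F2).

For $y\in y_1+E$, we have $F(y)-F(y-\sigma\mathbf 1)\le5\sigma$. By (3), the active mass at each point of $y_1-\sigma\mathbf 1+E$ is at most 6. The new frame maps the ball of radius $\tau$ onto $y_1-\sigma\mathbf 1+E/\sqrt m$. This set lies in the convex hull of the $2m$ endpoints of the axes of $y_1-\sigma\mathbf 1+E$. A type that is active in the hull is active at one of the endpoints, which gives (F3). □

The allocation phase samples accurately only on $Z'$. The next lemma shows that the other types can be ignored.

**Lemma 6.** *Let $F'$ be $F$ with its sum restricted to $Z'$. Then $\min_YF'\ge F^*-\gamma\delta/\tau$.*

*Proof.* By (4) and (F3), $Z_0\subseteq Z'$. In any of the orders, the predecessors of the first type outside $Z'$ have mass greater than $12m+1$, again by (4). Thus

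$$\mu\big(P_\pi(z)\cap Z'\cap Z_1\big)>1\qquad\text{for all }z\notin Z'\text{ and all }\pi. \tag{10}$$

Let $\mathcal M$ be the union, over $s\in[0,1]$, of the sets of minimizers of $(1-s)F'+sF$ on $Y$. These sets are nonempty, convex, and contained in $[-6,1]^m$, and they depend upper semicontinuously on $s$. Hence $\mathcal M$ is connected.

Every $y\in\mathcal M$ has $F'(y)\le F^*$, because $F'\le F$. Also, the types of $Z'$ that are active at $y$ have mass at most 1. Otherwise a small step in the direction $-\mathbf 1$ would decrease both $F'$ and $F$.

Suppose $y=y(u)\in\mathcal M$ and $\|u\|\le1$. If some $z\notin Z'$ had $\zeta_z^Tu>\tau+\gamma$, then Lemma 3 would give an order in which all of $P_\pi(z)\cap Z_1$ is active at $y$. By (10), this is impossible. So, with $\vartheta=\tau/(\tau+\gamma)\ge1/2$, no type outside $Z'$ is active at $y(\vartheta u)$. Therefore

$$F^*\le F(y(\vartheta u))=F'(y(\vartheta u))\le(1-\vartheta)(F^*+\delta)+\vartheta F'(y). \tag{11}$$

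In particular $y(\vartheta u)\in Y_\delta$, and (F2) gives $\|u\|\le2/3$.

Thus $\mathcal M$ avoids the shell $2/3<\|u\|\le1$. It contains the minimizers of $F$, which have $\|u\|\le1/3$. By connectedness, all of $\mathcal M$ has $\|u\|\le2/3$. So (11) applies to a minimizer of $F'$, and rearranging it proves the lemma. □

**Lemma 7.** *The allocation phase outputs a rule with $\Psi(\chi)\le\Psi^*+O(\epsilon+\gamma\delta)$. It also determines $\mu(a\chi)$ to within $O(\epsilon)(1+\mu(\chi))$.*

*Proof.* By Lemma 6 and by (2) applied to $Z'$, some rule $\chi^\circ$ supported on $Z'$ has $\mu(\chi^\circ)\le1$ and $\Psi(\chi^\circ)\le\Psi^*+\gamma\delta/\tau$. Both quantities depend only on the vector $(\mu(a\chi^\circ),\mu(c\chi^\circ))$. Such vectors form a zonotope whose vertices are attained by indicators of the sets (7). We may therefore take $\chi^\circ\in\mathcal X$.

There are $O(|Z|^{m+1})$ sets $H$ of the form (7). For $z\in H$, the definition of $Z'$ and (4) give

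$$\rho_z\ge\frac{4C_0^2\epsilon^{-2}}{C_0+\mu(H)} .$$

For $|\varphi|\le1$, the error (5) for $\varphi\mathbf 1_H$ is thus at most $\epsilon(1+\mu(H))$. Taking convex combinations,

$$|\hat\mu(\varphi\chi)-\mu(\varphi\chi)|\le\epsilon(1+\mu(\chi))\qquad\text{for all }\chi\in\mathcal X. \tag{12}$$

We use (12) for $\varphi=1$, for $\varphi=c$, and for the coordinates of $a$ and of $a\mathbf 1_{\{|c|<1\}}$.

It follows that $\chi^\circ$ is feasible in step 3. The rule chosen there has $\mu(\chi)\le3$ and $\Psi(\chi)\le\Psi(\chi^\circ)+O(\epsilon)$. Step 4 does not increase $\Psi$, since each unit of mass that it changes lowers the cost by 1 and raises the penalty by at most 1.

Finally, (12) estimates the contribution of $\{|c|<1\}$ to $\mu(a\chi)$, and the plain sample estimates the contribution of $\{c=-1\}$. □

**Theorem 8.** *With high probability, $r$ phases of size $\tilde O(\epsilon^{-\beta})$ yield a rule with $\Psi(\chi)\le\Psi^*+O(\epsilon)$, together with the estimate of Lemma 7. The rule equals 1 on $\{c=-1\}$ and 0 on $\{c=1\}$.*

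*Proof.* For $m\ge2$, refine with parameter $\gamma=\max\{\epsilon,\epsilon^{\beta/d}\}$ and allocate with parameter $\gamma'=\tau\epsilon^{(\beta-2)/d}$. For $m=1$, use $\gamma=\epsilon$ and $\gamma'=\tau\epsilon$. Every phase has the stated size.

By Lemma 5, the last frame has $\delta=O(\epsilon+\gamma^{r-1})$. Since $r\beta\ge d+2$, we have $\gamma^{r-1}\gamma'\le\epsilon$. Now apply Lemma 7. □

## 5. Setting the price scale.

We now prove Theorem 1(a). A node with $a_i=0$ minimizes $f_i$ by itself and contributes no mass. Divide the constraints by $\|b\|_1$, which multiplies $\Lambda$ by $\|b\|_1$, and rescale the variables. We may then assume $\|b\|_1=\|a_i\|_1=1$. An optimal solution $x^*$ has $\sum_ix_i^*=1$.

Let $Z$ be the product of an $\epsilon$-net of the simplex, in the $\ell_1$-norm, and an $\epsilon$-net of $[-1,1]$ that contains $\pm1$. Fix a price scale $\Gamma>0$. For $0<s\le1$, let $z(i,s)$ consist of the net points nearest to $a_i$ and to $f_i'(s)/\Gamma$. Let $\mu_z^i$ be the length of $\{s:z(i,s)=z\}$.

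Given the rule of Theorem 8, node $i$ computes

$$x_i=\int_0^1\chi_{z(i,s)}\,ds. \tag{13}$$

Put $v=\|Ax-b\|_1$. Then $\mu(\chi)=\sum_ix_i\le1+v$ and $\|Ax-\mu(a\chi)\|_1\le\epsilon\mu(\chi)$.

To compare $x$ with $x^*$, let $\xi_i$ be the indicator of $[0,x_i^*]$. Let $\chi_z^*$ be the fraction of the mass of type $z$ that these intervals cover. Then $\mu(\chi^*)=1$ and $\Psi^*\le\mu(c\chi^*)+\epsilon$. Since each $f_i'$ is nondecreasing,

$$\frac{f(x)-\mathrm{OPT}}{\Gamma}\le\sum_i\int_0^1\big(\chi_{z(i,s)}-\xi_i(s)\big)\frac{f_i'(s)}{\Gamma}\,ds\le\mu(c\chi)-\mu(c\chi^*)+\epsilon(\mu(\chi)+1).$$

The second inequality holds pointwise under the integral. Where $f_i'/\Gamma<-1$ the rule is 1, and where $f_i'/\Gamma>1$ it is 0, so truncating the cost can only increase the integrand. Elsewhere the rounding error is at most $\epsilon$.

Combining these bounds, the nodes obtain $x$ and a common estimate $\hat v$ such that, for some $\epsilon'=O(\epsilon)$,

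$$f(x)-\mathrm{OPT}\le\Gamma\big(\epsilon'(1+v)-v\big),\qquad|\hat v-v|\le\epsilon'(1+v). \tag{14}$$

We may assume $\epsilon'\le1/10$. Then $\hat v\le10\epsilon'$ implies $v\le13\epsilon'$, and $\hat v>10\epsilon'$ implies $0.8\hat v\le v\le1.3\hat v$.

Run this procedure for $\Gamma_k=2^{1-k}\Lambda$, $k=0,1,\ldots$, down to the first scale that is at most $\eta$. These $O(\log U)$ runs share the same $r$ phases. Denote their results by $x^k$, $v_k$, and $\hat v_k$. By (1) and (14), $v_0\le2.5\epsilon'$, so $\hat v_0\le10\epsilon'$.

If every $\hat v_k$ is at most $10\epsilon'$, output the last $x^k$. Its violation is at most $13\epsilon'$, and its cost is at most $\mathrm{OPT}+\eta$.

Otherwise, let $k\ge1$ be the first index with $\hat v_k>10\epsilon'$, and output

$$x=(1-\alpha)x^{k-1}+\alpha x^k,\qquad\alpha=10\epsilon'/\hat v_k .$$

Here $8\epsilon'\le\alpha v_k\le13\epsilon'$, so $\|Ax-b\|_1\le26\epsilon'$. By convexity and (14),

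$$f(x)-\mathrm{OPT}\le\Gamma_k\,(2\epsilon'+\epsilon'-0.9\cdot8\epsilon')<0 .$$

Since $\|b\|\ge1/\sqrt m$, dividing $\epsilon$ by a constant completes the proof of Theorem 1(a). □

## 6. Lower bound.

Auxiliary notation in this section is independent of sections 3–5, and constants may depend on $\Lambda$. "Solution" means $(\epsilon,\epsilon\Lambda)$-solution. Put $n_0=\lceil\epsilon^{-5}\rceil$.

### 6.1. Allocations reveal counts.

In all our instances, $b=\mathbf 1/m$, every column sums to 1, and

$$f_i(s)=c_is+M(s-\kappa_i)_+^3 .$$

We call $c_i\ge-1$ the *unit cost* and $\kappa_i$ the *capacity*. Every instance includes $m$ *basis nodes*, with the coordinate vectors as columns, unit cost 2, and capacity 1. These ensure full rank and a positive feasible point.

The bound $\Lambda$ is valid for such instances. Indeed, $y=-\lambda^*$ has $y_j\le2$ because of the basis nodes, and (1) at $x=0$ gives $b^Ty\ge\mathrm{OPT}\ge-1$. Hence $\|y\|\le3m^2$.

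Any solution has $|\sum_ix_i-1|\le\epsilon$. Since $\mathrm{OPT}\le2$, it also has $M\sum_i(x_i-\kappa_i)_+^3=O(1)$. We choose $M$ so large that $x_i\le\kappa_i+1/n_0$ for all $i$. The *load* of a set of nodes is the sum of their outputs.

**Lemma 9.** *Fix disjoint groups of nodes, indexed by $u$. Suppose that the nodes within each group have identical data and capacity $3/n_0$. In group $u$, mark a fixed fraction $1/\alpha_u\ge1/3$ of the nodes, and let $T_u$ be their load. The probability that the output is a solution and $\sum_u\alpha_uT_u$ differs from the total load of the groups by more than $\epsilon$ is $O(\epsilon^3)$.*

*Proof.* The law of the output is invariant under permutations within the groups, and so is the property of being a solution. Condition on the orbit of the output, assuming that it consists of solutions. The $T_u$ are then independent sums of samples drawn without replacement. So $\sum_u\alpha_uT_u$ has the total load as its mean, and its variance is at most $9(4/n_0)\sum_ix_i\le72/n_0$. Apply Chebyshev's inequality. □

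This already gives the bound $\Omega(\epsilon^{-2})$. Let two players hold sets $X,X'\subseteq\{1,\ldots,K\}$. Distinguishing $|X\triangle X'|\ge K/2+\sqrt K$ from $|X\triangle X'|\le K/2-\sqrt K$ with constant advantage requires $\Omega(K)$ bits, even with shared randomness and any number of rounds [6].

Represent each element of $X\cup X'\cup\{K+1,\ldots,2K\}$ by $n_0$ nodes with column $b$, unit cost 0, and capacity $3/n_0$. The first player simulates the nodes for $X$. The second simulates the basis nodes and the nodes for $X'\cup\{K+1,\ldots,2K\}$, and we mark the latter. The random bits of each node come from the shared randomness. In every phase, the players exchange the merges of their summaries. By idempotence, it does not matter that some nodes are simulated twice.

Here $\mathrm{OPT}=0$, so a solution puts load $1\pm O(\epsilon)$ on the group. By Lemma 9, the second player learns $|X\cup X'|$ to within $O(\epsilon K)$. This error is less than $\sqrt K/2$ if $K=\lfloor c\epsilon^{-2}\rfloor$ for a small constant $c$. Together with $|X|$, the estimate decides the problem. The phases therefore have total size $\Omega(\epsilon^{-2})$.

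### 6.2. A pointer game.

Consider a tree of depth $r$ in which every internal vertex has at least $D$ children. For $t<r$, player $t$ holds a child $g_t(v)$ of each vertex $v$ at level $t$. Player $r$ holds a sign $g_r(v)$ for each vertex at level $r$. All these values are independent and uniform. Let $v_0$ be the root and $v_{t+1}=g_t(v_t)$.

In each of $r$ rounds, the players simultaneously write messages of fixed length on a board, $B$ bits in total. A referee then sees the board, the shared randomness, and $g_0,\ldots,g_{r-1}$. The following is a variant of the usual round-elimination bound.

**Lemma 10.** *The referee guesses $g_r(v_r)$ with probability at most $1/2+r\sqrt{B/D}$.*

*Proof.* Fix the randomness. Let $\Pi_t$ be the board after $t$ rounds. For $v$ at level $t$, let $\nu_t(v)$ be the total variation distance between the law of $g_t(v)$ given $\Pi_t$ and the uniform law. Pinsker's inequality and the independence of the entries of $g_t$ give

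$$\mathbf E\sum_v\nu_t(v)^2\le I(g_t;\Pi_t)\le B .$$

Let $\Pi'$ consist of $\Pi_{t-1}$ and the message of player $t$ in round $t$. Given any of $\Pi_{t-1}$, $\Pi'$, or $\Pi_t$, the players' inputs are independent. The law of $g_t$ is the same given $\Pi_t$ as given $\Pi'$, so $\nu_t$ is determined by $\Pi'$. The law of $g_{t-1}$ is the same given $\Pi'$ as given $\Pi_{t-1}$.

The vertex $v_{t-1}$ depends only on $g_0,\ldots,g_{t-2}$. Hence, given $\Pi'$ and $v_{t-1}$, the law of $v_t$ is within $\nu_{t-1}(v_{t-1})$ of that of a uniform child. By the Cauchy–Schwarz inequality,

$$\mathbf E\,\nu_t(v_t)\le\mathbf E\,\nu_{t-1}(v_{t-1})+\sqrt{B/D}.$$

We have $\nu_0=0$. By conditional independence, the referee succeeds with probability at most $1/2+\mathbf E\,\nu_r(v_r)$. □

### 6.3. Embedding the game.

It remains to treat $\beta>2$, in which case $m\ge2$ and $r\beta=d+2$. We place a tree on a paraboloid so that a solution must put most of its load on the pointer path. The final sign will be encoded in the number of nodes at the end of that path.

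*The tree.* Let $h=1/(r+1)$. For a small constant $c$, put $D_t=\lfloor\epsilon^{-\beta}\rfloor$ for $1\le t<r$ and $D_r=\lfloor c\epsilon^{2-\beta}\rfloor$. Define

$$\delta_0=\frac1{m(r+3)},\qquad\delta_t=\frac{\delta_{t-1}D_t^{-1/(m-1)}}{2r+10}.$$

Since $\prod_tD_t\le c\epsilon^{-d}$, we can choose $c$ so that

$$\delta_r^2\ge100(\Lambda+r+1)\epsilon/h. \tag{15}$$

By a volume argument, the ball of radius $\delta_{t-1}$ in $\mathbf 1^\perp$ contains $D_t$ vectors at mutual distance at least $(2r+10)\delta_t$. A vertex at level $t$ is a sequence $v=(e_1,\ldots,e_t)$ of such vectors, one from each level. Its position is $p(v)=e_1+\cdots+e_t$. The descendants of $v$ lie within $2\delta_t$ of $p(v)$. By considering the first level at which they differ, distinct vertices at level $t$ are at least $(2r+6)\delta_t$ apart.

Let $K$ be the largest odd integer that is at most $(h/(128\epsilon))^2$. The game is played on this tree, with each leaf $u$ replaced by $K$ copies $(u,k)$. Thus $D=\Omega(\epsilon^{-\beta})$. For a leaf $u$, let $k(u)$ be the copy index in the pointer of its parent. Let $u^*$ be the leaf on the path, and let $p^*=p(u^*)$.

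*Anchors.* For each vertex $v$ at level $t<r$, let $e$ be the displacement to the child selected by $g_t(v)$. Create a node with column $b+p$, where $p=p(v)-(r-t)e$. Give it unit cost $\|p\|^2-(r+3)^2\delta_t^2$ and capacity $h$. The column is nonnegative because $\|p\|\le1/m$.

*Leaf groups.* We use fixed vectors $s^1,\ldots,s^{n_0}\in\{\pm1\}^K$, chosen below. For each leaf $u$, put

$$X_u=\Big\{i:\sum_ks^i_k\,g_r(u,k)>0\Big\},\qquad X'_u=\{i:s^i_{k(u)}=1\}.$$

For each $i\in X_u\cup X_u'$, create a node with column $b+p(u)$, unit cost $\|p(u)\|^2$, and capacity $3/n_0$. Mark the nodes of $X_u'$.

Write $\xi_u=g_r(u,k(u))$. Let $q$ be the probability that $K-1$ random signs sum to zero, so that $q\ge1/(2\sqrt K)\ge64\epsilon/h$. If $s^i$ is uniform, then $i\in X'_u$ has probability $1/2$, and $i\in X_u\cup X_u'$ has probability $3/4-q\xi_u/4$.

There are only $K2^K=\exp(O(\epsilon^{-2}))$ possible inputs at a leaf. By Hoeffding's inequality, we can fix the $s^i$ so that, for all inputs, $|X_u'|\ge n_0/3$ and

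$$\alpha_u=\frac{|X_u\cup X'_u|}{|X'_u|}\quad\text{satisfies}\quad\Big|\alpha_u-\frac32+\frac{q\xi_u}2\Big|\le\epsilon. \tag{16}$$

**Lemma 11.** *In every solution, the group at $u^*$ has load at least $h/2$. The other leaf groups have total load at most $h/100$.*

*Proof.* Let $x^\circ$ give load $h$ to each anchor on the path and spread load $h$ evenly over the group at $u^*$. This respects the capacities. In the sum of the $r+1$ positions involved, the displacement $e_t$ occurs $r-t+1$ times with coefficient 1 and once with coefficient $-(r-t+1)$. Hence $Ax^\circ=b$.

Put $y^\circ=2p^*-\|p^*\|^2\mathbf 1$, so that $\|y^\circ\|\le1$. For $p\perp\mathbf 1$,

$$\|p\|^2-(b+p)^Ty^\circ=\|p-p^*\|^2 .$$

The reduced costs $\bar c_i=c_i-a_i^Ty^\circ$ therefore satisfy the following bounds.

- An anchor at level $t$ on the path has $\|p-p^*\|\le(r+2)\delta_t$, so $-1\le\bar c_i\le-\delta_r^2$.
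- An anchor at level $t$ off the path has $\|p-p^*\|\ge(r+4)\delta_t$, so $\bar c_i\ge\delta_r^2$.
- Nodes at $u^*$ have $\bar c_i=0$. Other leaf nodes and basis nodes have $\bar c_i\ge\delta_r^2$.

Let $V$ be the load of the nodes with positive reduced cost. From $f(x)\le f(x^\circ)+\epsilon\Lambda$ and $\|Ax-b\|\le\epsilon$, we get

$$\delta_r^2V\le(\Lambda+1)\epsilon+\sum_{\text{path anchors}}|\bar c_i|(x_i-h)\le(\Lambda+r+1)\epsilon .$$

By (15), $V\le h/100$. The load at $u^*$ is at least $1-\epsilon-r(h+\epsilon)-V\ge h/2$. □

*Proof of Theorem 1(b).* Player $t<r$ simulates the anchors at level $t$. Player 0 also simulates the basis nodes, and player $r-1$ also simulates the nodes of all the sets $X_u'$. Player $r$ simulates the nodes of all the sets $X_u$. As before, random bits are shared and duplicates are harmless. The $r$ phases take $B=O(S)$ bits on the board.

The referee can compute the total load $W$ of the anchors and basis nodes, and the load $T_u$ of every marked set. Apply Lemma 9 to all the leaf groups together, and separately to the group at $u^*$. With Lemma 11, this shows that, with probability at least $2/3-o(1)$, the output is a solution and

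$$\Big|W+\sum_u\alpha_uT_u-1\Big|\le2\epsilon,\qquad T_{u^*}\ge h/7,\qquad\sum_{u\ne u^*}T_u\le h/100 .$$

By (16), the known quantity $J=W+\frac32\sum_uT_u-1$ is then within $4\epsilon$ of $\frac q2\sum_u\xi_uT_u$. Since

$$\frac q2\Big(\frac h7-\frac h{100}\Big)>4\epsilon,$$

the sign of $J$ is $\xi_{u^*}$, which is the answer to the game. Lemma 10 gives $S=\Omega(D)=\Omega(\epsilon^{-\beta})$.

For small $\epsilon$, all the instances in this section have at most $\epsilon^{-m-5}$ nodes. □

## 7. Extension to the optimal value.

The last step of the lower bound used the outputs of individual nodes. If these are not required, the exponent drops. Call an instance *normalized* if $\|b\|_1=\|a_i\|_1=1$, $f_i(0)=0$, and $f_i'\ge-\Lambda$ for all $i$.

**Theorem 12.** *Fix $m$, $r$, and $\Lambda\ge3m^2$, and let $\beta'=\max\{2,(m-1)/(2r)\}$. On normalized instances, $r$ phases of size $\tilde O(\epsilon^{-\beta'})$ let every node estimate* OPT *to within $\epsilon$ with high probability. For $b=\mathbf 1/m$ and $N\ge\epsilon^{-m-5}$, size $\Omega(\epsilon^{-\beta'})$ is necessary, even for success probability $2/3$.*

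*Proof.* Discretize as in section 5 with $\Gamma=\Lambda$. No cost is truncated from below, so $\Psi^*\le\mathrm{OPT}/\Lambda+2\epsilon$. Conversely, an optimal rule may be taken to vanish on $\{c=1\}$. For this rule, (13) gives $f(x)/\Lambda+\|Ax-b\|_1\le\Psi^*+2\epsilon$, and the left side is at least $\mathrm{OPT}/\Lambda$ by (1). Thus $\mathrm{OPT}=-\Lambda F^*+O(\epsilon)$.

By Lemma 5, $r$ refinement phases with $\gamma=\epsilon^{1/r}$ estimate $F^*$ to within $O(\epsilon)$. Rescaling $\epsilon$ proves the upper bound.

For the lower bounds, take $M$ so large that OPT is within $\epsilon$ of the optimum with hard capacities.

In the two-player problem of section 6.1, represent each element of $X\cup X'$ by one node with column $b$, unit cost 0, and capacity $1/K$. The optimum with hard capacities is $2(1-|X\cup X'|/K)$. This gives $\Omega(\epsilon^{-2})$.

For $m\ge2$, use the tree and anchors of section 6.3 with $K=1$ and every $D_t=\lfloor c\epsilon^{-d/r}\rfloor$, where $c$ is chosen so that (15) holds. Give each leaf $u$ a single node, simulated by player $r$, with column $b+p(u)$, capacity 1, and unit cost $\|p(u)\|^2+\xi_u\delta_r^2/2$.

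At the prices $y^\circ+(\xi_{u^*}\delta_r^2/2)\mathbf 1$, the reduced costs are negative for path anchors, zero at $u^*$, and nonnegative elsewhere. So $x^\circ$ is optimal with hard capacities. The referee knows its cost except for the term $h\xi_{u^*}\delta_r^2/2$, whose magnitude exceeds $2\epsilon$. The estimate thus reveals $\xi_{u^*}$, and Lemma 10 gives $\Omega(\epsilon^{-d/r})$. □

## 8. Discussion.

For a fixed number of constraints, the communication needed in this model is governed by the dimension and the number of phases, and curvature plays no role. With few phases, finding an allocation is strictly harder than finding its cost. For five constraints and one phase, the two exponents are 4 and 2.

Our lower bounds rely on idempotent merging. They do not apply to protocols that build a spanning tree or conserve mass across links. Our upper bounds treat $m$ as a constant. It remains open whether $O(m)$ phases of size $\tilde O(\mathrm{poly}(m)\,\epsilon^{-2})$ suffice when $m$ is part of the input.

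## Appendix. Description of the sampling subroutine.

*Proof of Lemma 2.* Let $L$ be an integer of order $\log(NU/\epsilon)$, with a large constant. Use integer levels $j$ with $|j|=O(\log(N/\epsilon))$. At level $j$, a node that holds $w^i$ creates a Poisson number of tokens of each type $z$, with mean $L2^jw_z^i$. Each token receives a fresh random tag of $O(L)$ bits. With high probability, all tags are distinct.

For each order $\pi$ and each level, sort the tokens by $\pi$ and then by tag, and retain the first $40LK_\pi$. Two lists are merged by retaining that many initial elements of their union. This operation is associative, commutative, and idempotent. Run two independent copies of the construction in the same phase. The size is $\tilde O(\sum_\pi K_\pi)$.

For a prefix $P$, let $k\ge0$ be least such that the first copy has fewer than $2L$ tokens in $P$ at level $-k$. The retained lists determine $k$. By Chernoff bounds, with high probability,

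$$w(P)/4<2^k\le\max\{1,2w(P)\}\qquad\text{for all }P .$$

Then $\tilde w(P)=5\cdot2^k$ satisfies (4).

Condition on the first copy. Let $j(z)$ be the least integer with

$$2^{j(z)}\ge10\max_\pi K_\pi/\tilde w(P_\pi(z)).$$

By (4), $2^{j(z)}\ge\rho_z$. For a maximizing $\pi$, the second copy has on average at most $20LK_\pi$ tokens in $P_\pi(z)$ at level $j(z)$. With high probability they are all retained, for every $z$.

The nodes can therefore compute $\hat w_z$, defined as the number of tokens of type $z$ at level $j(z)$ in the second copy, divided by $L2^{j(z)}$. These are independent scaled Poisson variables with means $w_z$.

The sum $\hat w(\varphi)$ has variance $V\le L^{-1}\sum_zw_z\varphi_z^2/\rho_z$. Each token contributes at most $B=L^{-1}\max_z|\varphi_z|/\rho_z$ in absolute value. Bernstein's inequality gives

$$\Pr\Big[\,|\hat w(\varphi)-w(\varphi)|>\sqrt{2Vt}+Bt/3\,\Big]\le2e^{-t}.$$

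Taking $t=L/2$ and a union bound over the test functions proves (5). □
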